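# THE CAPACITY OF UNIONS OF HYPERBOXES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

For random points with independent continuous coordinates and independent, equally likely classes, Bitner found the capacity of one hyperbox in $D$ dimensions to be asymptotically $4D/\ln 2D$. In the same model we obtain the limiting probability throughout that transition, and we extend the calculation to unions of $k$ hyperboxes. Let $r=\max(2,\ln k/\ln D)$. For all $k,D\ge2$ the capacity is of order $kD\ln r$. As $r\to\infty$ it is asymptotically $k(D-1)\log_2(r\min(r,D))$, uniformly in $D\ge 2$.

## Section 1. Introduction

A pattern classifier is often a list of rules, each of which confines every feature to an interval. One rule describes a *hyperbox*, or simply a box, with sides parallel to the axes. A list of $k$ rules describes a union of $k$ boxes, as in the interval covers of Michalski and McCormick [1] and the class cover problem of [2]. The union *achieves* a dichotomy of a set of points if it contains all of one class and none of the other.

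Cover [3] measured a family of classifiers by its *capacity*, the number of points at which a random dichotomy ceases to be achievable. Hyperplanes in $D$ dimensions have capacity $2D+2$. Bitner [4] treated one box, for points with independent continuous coordinates. By a coupon collecting approximation he found that, with $N$ points and $D=c(N/4)\ln(N/2)$, the dichotomization probability tends to zero for $c<1$ and to one for $c>1$. This gives the capacity $4D/\ln 2D$.

Three questions remain. What happens inside the transition? Does the logarithmic loss against hyperplanes persist when more boxes are allowed? How many points is each box worth in a large union?

We know of no earlier determination of the capacity of unions, but several results are close. The Vapnik–Chervonenkis bound of Blumer et al. [5] gives the upper bound $O(kD\ln k)$ for $k\ge2$. In the plane, Pach and Tardos [6], building on [7], showed that with high probability every set containing at least half of $N$ random points includes a subset of order $\ln\ln N$ cut out by a rectangle. The Boolean analogue of our problem is the shortest disjunctive normal form of a random function; see Pippenger [8], who also gives an information-theoretic proof of Kuznetsov's lower bound. For the different problem of piercing all boxes of volume $1/k$, a factor $\ln\ln k$ occurs in the upper bound of Litvak and Livshyts [9]. Wengiel [10] has reduced it to a factor of order $\ln(2+\ln k/\ln D)$.

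We answer the three questions in Bitner's model. Write $C_k(D)$ for the capacity of $k$ boxes, and let $r=\max(2,\ln k/\ln D)$.

1. For one box, if $N\to\infty$ and $(N/2)e^{-4D/N}\to\lambda$, the dichotomization probability tends to $1-(1-e^{-\lambda})^2$.
2. For all $k,D\ge2$, the capacity lies between two absolute constant multiples of $kD\ln r$. In particular, a second box removes the logarithmic loss entirely.
3. As $r\to\infty$, with $D\ge2$ fixed or varying, the probability drops sharply, and
$$C_k(D)\sim k(D-1)\log_2\bigl(r\min(r,D)\bigr).$$

When $k\ge2$ and $r$ stays bounded, we determine the order of the capacity but not its constant.

Section 2 gives the model, treats one box and outlines the method. Sections 3, 4 and 5 contain the lemmas, Section 6 derives the main theorems, and Section 7 discusses them.

## Section 2. The Dichotomization Probability

The $N$ points are independent, and each has independent coordinates with continuous distributions. Only the order within each coordinate matters, so we take the points to be uniform in $[0,1]^D$. Each is independently an A or a B with probability $1/2$.

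**Definition:** A box is *pure* if it contains no B. A *cover* is a family of pure boxes, which may overlap, containing every A. Let $P_k(N,D)$ be the probability that a cover by at most $k$ boxes exists, possibly after exchanging the classes. It is nonincreasing in $N$ and nondecreasing in $D$. The *capacity* $C_k(D)$ is the largest $N$ with $P_k(N,D)\ge1/2$.

**Notation:** $|Q|$ denotes volume, or cardinality for a finite set. For $D\ge2$ put
$$r=\max(2,\ln k/\ln D),\qquad \rho=\min(r,D),\qquad H=(D-1)\ln(r\rho).$$
Thus $(D/2)\ln r\le H\le 2D\ln r$.

**Lemma 2.1:** If $N\to\infty$ and $(N/2)e^{-4D/N}\to\lambda\in[0,\infty]$, then $P_1(N,D)\to1-(1-e^{-\lambda})^2$.

**Proof:** By monotonicity in $D$ we may assume $0<\lambda<\infty$, so $D=O(N\ln N)$. Condition on the classes. With probability tending to one, the numbers $n$ of A's and $n'$ of B's are within $N^{2/3}$ of $N/2$. Let $Z_B$ count the B's in the bounding box of the A's, and define $Z_A$ symmetrically. The dichotomy is achievable exactly when one of these counts is zero.

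As in [4], call a point *outer* in a coordinate if it lies outside the range of the other class. A specified point is outer with probability $4/N+O(N^{-4/3})$.

Two specified points are both outer with probability $O(N^{-2})$. For two B's the probability is $6/((n+1)(n+2))$, and similarly for two A's. An A and a B must be outer at opposite ends. The events that $b$ precedes all A's other than $a$, and that $a$ follows all B's other than $b$, are independent. Hence the probability in this case is at most $2/(nn')$.

It follows that $i$ specified A's and $j$ specified B's are outer in no coordinate with probability
$$\bigl(1-4(i+j)/N+O(N^{-4/3})\bigr)^D\sim(2\lambda/N)^{i+j}.$$
The joint factorial moments of $(Z_A,Z_B)$ therefore tend to $\lambda^{i+j}$. The two counts converge to independent Poisson variables of mean $\lambda$. []

Here is an informal outline of the calculation for $k\ge2$. A box that is useful for covering typical points can be described in about $H$ natural units of information, once we disregard the order of the boxes in the list. The classes carry $N\ln2$ units, which suggests the capacity $kH/\ln2$. Section 4 proves the upper bound by counting.

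For the lower bound, Section 5 reverses the experiment. We draw the boxes first and let them assign the classes. The resulting dichotomy has almost full entropy, so it differs from a truly random one in few places. These places are repaired with $o(k)$ more boxes, in high dimensions with the help of Section 3.

We use three standard inequalities, all in [11].

* **Efron–Stein.** If $Z$ is a bounded function of independent variables and $Z_i$ does not depend on the $i$th, then $\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2$.
* **Donsker–Varadhan.** Let $S'$ be a copy of $S$ independent of $T$, and let $f$ be bounded above, with the value $-\infty$ allowed. Then the mutual information satisfies $I(S;T)\ge Ef(S,T)-\ln Ee^{f(S',T)}$.
* **Marton** [12]. A distribution on $\{0,1\}^N$ with entropy $N\ln2-K$ can be coupled to the uniform distribution with expected Hamming distance at most $\sqrt{NK/2}$.

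## Section 3. The Behavior of Two Boxes

One box needs every B to be outer somewhere. With two boxes, the few A's preceding a B can be handed to the other box. We exclude each B at a coordinate where it is extreme, a device used for empty boxes in [13] and [10].

**Lemma 3.1:** Let $c_0=10^{-5}$ and $L=\lfloor D/10\rfloor\ge1$. Fix the classes, with at most $c_0L$ points in each. With probability at least $1-1/L$ there is a cover by two boxes.

**Proof:** Let there be $n$ A's and $M$ B's. Take five disjoint groups of $2L$ coordinates and process the B's in turn. In each group, $b$ inspects the first $L$ coordinates not yet selected, and selects the coordinate $i$ in which it is smallest. The set of A's with $a_i<b_i$ is a *candidate* of $b$.

The selected coordinates are distinct, so the $5M$ candidates are independent. Each includes every A independently with probability $y$, where $y$ is the minimum of $L$ uniform variables. We have $Ey=1/(L+1)$, and $y$ is stochastically smaller than an exponential variable of rate $L$. Thus a candidate $S$ satisfies
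$$E2^{|S|}\le Ee^{ny}\le2. \tag{3.1}$$

Call a nonempty set $T$ of B's *blocked* if each member has at most one candidate that is disjoint from all other candidates belonging to $T$. Suppose $T$ is blocked and $|T|=j$. The intersection graph of its $5j$ candidates has at least $4j$ nonisolated vertices. Two-coloring a spanning forest gives a family $F$ of $2j$ candidates, each meeting the union $W$ of the other $3j$.

For fixed $T$ and $F$, this has probability at most $E(|W|/L)^{2j}$. By (3.1),
$$E|W|^{2j}\le\frac{(2j)!}{(\ln2)^{2j}}\,E2^{|W|}\le(3j)^{2j}2^{3j}.$$
There are at most $(eM/j)^j2^{5j}$ choices of $T$ and $F$. A blocked set therefore exists with probability at most
$$\sum_{j=1}^M\left(\frac{7000Mj}{L^2}\right)^j\le\frac{7000c_0}{L}\sum_{j\ge1}j4^{1-j}<\frac1L.$$

If no set is blocked, repeatedly remove a B having two candidates disjoint from all other remaining candidates, and retain those two. The retained candidates are pairwise disjoint. For each B, color one of its retained candidates red and the other blue. Color the remaining A's arbitrarily.

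In the coordinate of its blue candidate, a B precedes every red point. The same holds with the colors exchanged. The bounding boxes of the two colors are therefore pure. []

**Lemma 3.2:** There is an absolute constant $C_0$ such that, for any $D\ge1$ and any fixed classes of $n$ points, the smallest cover has expected size at most $C_0(1+n/D)$.

**Proof:** Let $L=\lfloor(D-1)/10\rfloor$. If $c_0L<1$, then $D$ is bounded and we give each A its own box. Otherwise use the first coordinate to form disjoint slabs of $\lfloor c_0L\rfloor$ points, the last possibly smaller. Apply Lemma 3.1 in each slab, using the other coordinates. Where it fails, give each A its own box. A slab costs at most $2+c_0$ boxes on average. []

## Section 4. The Behavior of Brackets

In this section we replace arbitrary boxes by a finite family and count its members. Let $D\ge2$, and fix $0<\varepsilon<1/2$ and $0<\delta<1/20$. Constants may depend on $\varepsilon$ and $\delta$. Put $g=\lceil D/\delta\rceil$, $v_0=\delta/k$ and $\sigma=\lfloor\log_2(1/v_0)\rfloor$.

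**Definition:** An interval $I\subset[0,1]$ has *level* $j$ if $2^{-j-1}<|I|\le2^{-j}$. Round it outward to multiples of $2^{-j}/g$ to get $I^+$. Remove one such step at each end of $I^+$ to get $I^-$. Doing this to every side of a box $Q$ of volume at least $v_0$, and recording the levels, gives its *bracket* $(Q^-,Q^+)$.

Since $|I^-|\ge(1-4/g)|I^+|$, we have
$$Q^-\subset Q\subset Q^+,\qquad |Q^-|\ge(1-4\delta)|Q^+|. \tag{4.1}$$

**Lemma 4.1:** There are at most $k(D^2+D\ln k)^{D-1}e^{O(D)}$ brackets.

**Proof:** At level $j$ there are at most $2^{j+1}g^2$ choices of $I^+$. The levels sum to at most $\sigma$, so the number of brackets is at most
$$\sum_{i\le\sigma}\binom{i+D-1}{D-1}2^i(2g^2)^D\le\frac2{v_0}\left(\frac{e(\sigma+D)}{D-1}\right)^{D-1}(2g^2)^D.$$
This gives the stated bound. []

In high dimensions this count is too large. The next lemma shows that boxes cut deeply on many sides contain few typical points, and so can be ignored.

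**Lemma 4.2:** There are a set $G\subset[0,1]^D$ with $|G|\ge1-\delta^2$ and a family of at most $ke^{H'}$ *regular* brackets, where $H'=(1+2\varepsilon)H+O(D)$, with the following property. If $N\ge4kD/\delta$, then with probability at least $1-\delta$, every irregular bracket for which $Q^-$ is pure or $|Q^+|\le2v_0$ has fewer than $\delta N/k$ points in $Q^+\cap G$.

**Proof:** Let $D_0$ be a large constant. If $D\le D_0$ or $r\ge D^{1-\varepsilon}$, then $D^2+D\ln k=O((r\rho)^{1+2\varepsilon})$. By Lemma 4.1 we may call every bracket regular and let $G$ be the cube. Assume from now on that $D>D_0$ and $r<D^{1-\varepsilon}$. Note that $\ln(1/v_0)=O(r\ln D)$.

For a bracket, let $\Gamma$ be the sum of
$$\ln(1+Dt/r)+\ln(1+Dt'/r)$$
over its sides $I^+=[t,1-t']$ of level zero. The levels and the sides of positive level can be chosen in at most $(4g^2(D+1))^\sigma\le e^D$ ways. Also $\sum_{i\ge0}(1+Di/(gr))^{-2}\le3r/\delta$. Summing over all brackets gives
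$$\sum e^{-2\Gamma}\le e^D(3r/\delta)^{2D}. \tag{4.2}$$
Call a bracket regular if $\Gamma\le KD$, for a constant $K$ chosen below. Here $\rho=r$, so (4.2) shows that at most $e^{H+O(D)}$ brackets are regular.

To define $G$, put
$$\psi(t)=(1+Dt/r)^{-2/3}+(1+D(1-t)/r)^{-2/3},\qquad \mu=\int_0^1\psi.$$
Then $\psi\le2$, $\mu\le6(r/D)^{2/3}$ and $\int_0^1\psi^2\le12r/D$. For uniform $x$, the sum $\Xi(x)=\sum_i\ln(1+\psi(x_i))$ has mean at least $D\mu-6r$ and variance at most $12r$. By Chebyshev's inequality, $G=\{\Xi\ge D\mu-K_1r\}$ has the required volume for a suitable constant $K_1$.

We bound the average of $\psi$ on each side of $Q^+$.

* Consider a side $[t,1-t']$ of level zero and length $\ell>1/2$. Since $\int_0^t\psi\ge(r/D)\ln(1+Dt/r)$, the average is at most
$$\mu-\frac rD\bigl(\ln(1+Dt/r)+\ln(1+Dt'/r)\bigr)+2\mu\ln(1/\ell).$$
The last terms total at most $2\mu\ln(1/v_0)=O(r)$.
* At most $\sigma$ sides have positive level. Those of length at least $(r/D)^{1/2}$ have average at most $6D^{-\varepsilon/6}$, for a total of $O(r)$.
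* At most $2\ln(1/v_0)/(\varepsilon\ln D)=O(r)$ sides are shorter than this. Each has average at most 2.

The averages therefore sum to at most $D\mu-r\Gamma/D+O(r)$. Apply Markov's inequality to $e^\Xi=\prod_i(1+\psi(x_i))$, with $x$ uniform on $Q^+$. For a constant $K_2$ we obtain
$$|Q^+\cap G|\le f|Q^+|,\qquad f=\exp(-r\Gamma/D+K_2r).$$
If $K\ge2K_2+10$, every irregular bracket has $4ef\le e^{-r\Gamma/(2D)}$.

Fix an irregular bracket. Let $Z$ count the points in $Q^+\cap G$, and put $n=\delta N/k\ge4D$. If $|Q^+|\le2v_0$, then
$$E(4f)^{-Z}\le e^{N|Q^+|/4}\le e^n.$$
Otherwise we use
$$E\bigl[(4f)^{-Z};\,Q^-\text{ pure}\bigr]\le\bigl(1-|Q^-|/2+|Q^+|/4\bigr)^N\le1.$$
In either case the bracket violates the assertion with probability at most $(4ef)^n\le e^{-2r\Gamma}$. By (4.2) and $r\ge2$, these probabilities sum to at most $e^{-rKD+D}(3r/\delta)^{2D}$. This is at most $\delta$ for large $K$. []

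**Lemma 4.3:** For $0<\varepsilon<1/2$ there is a constant $K_\varepsilon$ such that, for all $k\ge1$ and $D\ge2$,
$$N\ge(1+4\varepsilon)\frac{kH}{\ln2}+K_\varepsilon kD\quad\text{implies}\quad P_k(N,D)\le\varepsilon.$$

**Proof:** Choose $\delta\le\varepsilon/8$ sufficiently small, and then $K_\varepsilon$ sufficiently large. Call a regular bracket *large* if $|Q^-|\ge8/k$. For such a bracket, the probability that a specified point lies in $Q^+$ while $Q^-$ is pure is at most
$$2|Q^-|e^{-(N-1)|Q^-|/2}\le(16/k)e^{-4(N-1)/k}.$$
The sum over large brackets is at most $\delta^2$. Thus, except with probability $3\delta$, all of the following hold:

* the conclusion of Lemma 4.2;
* at most $\delta N$ points lie outside $G$;
* at most $\delta N$ points lie in the outer boxes of large brackets whose inner boxes are pure.

Suppose also that a cover by at most $k$ boxes exists. Intersect its boxes with the cube and replace each by its bracket. If a box has volume less than $v_0$, first enlarge it to volume $v_0$, and afterwards replace its inner box by the empty set. Discard the irregular and the large brackets. This leaves at most $3\delta N$ A's uncovered.

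Let $U^-$ and $U^+$ be the unions of the remaining inner and outer boxes. By (4.1), $|U^+\setminus U^-|\le40\delta$. Say that a point *agrees* if it is an A in $U^+$ or a B outside $U^-$. All but at most $3\delta N$ points agree.

For a fixed system with $|U^+\setminus U^-|\le40\delta$, each point agrees with probability at most $(1+40\delta)/2$. The probability of so much agreement is at most
$$\binom N{\lfloor3\delta N\rfloor}\left(\frac{1+40\delta}2\right)^{(1-3\delta)N}\le2^{-N/(1+\varepsilon)}.$$
A system is an unordered selection of at most $k$ out of at most $2ke^{H'}$ pairs. There are at most $e^{k(H'+3)}$ systems, and the product of these two bounds is at most $\delta$.

A cover therefore exists with probability at most $4\delta$. Allowing the classes to be exchanged at most doubles this. []

## Section 5. The Behavior of a Random Union

Fix $0<\varepsilon<1/100$, and consider any sequence of pairs $(k,D)$ with $D\ge2$ and $r\to\infty$. Inequalities are asserted for sufficiently late terms, and constants may depend on $\varepsilon$. Put
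$$h=(1-10\varepsilon)H,\qquad N=\lfloor(1-\varepsilon)kh/\ln2\rfloor\le2kH.$$
We will show that $P_k(N,D)\to1$. By passing to subsequences, we may assume that one of three cases holds throughout:
$$\text{(I) } r\le D^{1/4},\qquad\text{(II) } D^{1/4}<r\le D^{1+\varepsilon},\qquad\text{(III) } r>D^{1+\varepsilon}.$$
Let $\Lambda=r$ in case I and $\Lambda=H$ otherwise. In every case
$$\Lambda\to\infty,\qquad\Lambda\le H=k^{o(1)},\qquad\ln\Lambda=O(\ln r).$$

In cases II and III we use one *slicing* coordinate and $d=D-1$ *main* coordinates, and we put $J=1$.

In case I let $s=\lceil4r+100\ln D\rceil$, $q=4\lceil\sqrt D\rceil$ and $J=2^s=k^{o(1)}$. We set aside one slicing coordinate, $s$ groups of $q$ *address* coordinates, and three batches of $D'=\lfloor\varepsilon D\rfloor$ *spare* coordinates. The other $d\ge(1-4\varepsilon)D$ coordinates are main.

**Definition:** A *random grid* on $[0,1]^d$ is formed by cutting each coordinate independently.

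* In cases I and II, cut at $\alpha$ and $1-\alpha'$, where $\alpha,\alpha'$ are independent and uniform on $[0,\tau]$, with $\tau=\rho^{1-\varepsilon}/D$.
* In case III, cut at equal spacings $e^{-\alpha}$ with a uniformly random shift, where $\alpha$ is uniform on $[\tau,2\tau]$, with $\tau=\ln k/(8D)$.

An interval of the grid is *inner* if it contains neither 0 nor 1. A cell is *good* if its volume is at least $k^{-1/2}$ and at least $d_0$ of its sides are inner. Here $d_0=(1-\varepsilon)d$ in cases I and II, and $d_0=d$ in case III.

**Lemma 5.1:**

(a) The cells that are not good have expected total volume $O(\Lambda^{-5})$.

(b) Fix a box $R\subset[0,1]^d$ of positive volume and a point $x\in R$. Let $Q$ be the cell containing $x$. The probability that $Q$ is good and $|Q\cap R|^2\ge\Lambda^{-50}|Q||R|$ is at most $e^{-(1-7\varepsilon)H}$.

**Proof:** For (a), consider the cell containing a uniformly random point. Its sides are independent.

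In cases I and II we have $D\to\infty$ and $1/D\le\tau\to0$. A side $I$ fails to be inner with probability $\tau$, so more than $\varepsilon d$ sides fail with probability at most $2^d\tau^{\varepsilon d}\le e^{-d}$. With $\gamma=1/\ln D$,
$$E|I|^{-\gamma}\le1+2\tau^{1-\gamma}\le1+2e\tau.$$
By Markov's inequality, the volume is below $k^{-1/2}$ with probability at most $\exp(-r/2+6r^{1-\varepsilon})$. Both bounds are $O(\Lambda^{-5})$.

In case III, a cell with all sides inner has volume at least $k^{-1/4}$. Some side fails with probability at most $2De^{-\tau}$. This suffices, since $D<r$ and $\tau\ge r^{\varepsilon/2}/12$.

For (b), let $I_i,R_i$ be the sides of $Q,R$, and put
$$\xi_i=\ln\frac{|I_i||R_i|}{|I_i\cap R_i|^2}\ge0.$$
If $\xi_i\le y$, then $|\ln(|I_i|/|R_i|)|\le y$, and corresponding endpoints differ by at most $y\max(|I_i|,|R_i|)$. We claim that, for all $y>0$,
$$\operatorname{Prob}(I_i\text{ inner},\ \xi_i\le y)\le ay^2,$$
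where $a=4/\tau^2$ in cases I and II, and $a=16/\tau$ in case III.

The first bound follows from the densities of $\alpha$ and $\alpha'$. In case III the length condition has probability at most $2y/\tau$. Given an admissible length, the condition on the left endpoint has probability at most $2ey\le8y$ if $y\le1$. The bound $8y$ is trivial for $y>1$. This proves the claim.

Let $\Delta=50\ln\Lambda=O(\ln r)$ and $\kappa=d/\Delta$. Integration gives $E[e^{-\kappa\xi_i};I_i\text{ inner}]\le2a/\kappa^2$, which tends to zero. Sum over the possible sets of inner sides and apply Markov's inequality:
$$\operatorname{Prob}\Bigl(Q\text{ good},\ \sum_i\xi_i\le\Delta\Bigr)\le(2e)^d(2a/\kappa^2)^{d_0}.$$

In cases I and II the negative logarithm of this bound is at least
$$(2-o(1))(1-\varepsilon)^2(1-4\varepsilon)D\ln\rho,$$
while $H\le(2+\varepsilon)D\ln\rho$. In case III it is at least $(D-1)(\ln(rD)-O(\ln\Delta))=(1-o(1))H$. Each estimate gives (b). []

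We now draw boxes in rounds. Their volumes vary so that each box carries the same information given its predecessors, as in successive decoding for multiple-access channels [14]. Start with $u_0=1$. As long as $p_t=1-1/(2u_{t-1})$ is at least $\Lambda^{-5}$, define round $t$ by
$$v_t=\frac{h}{Nu_{t-1}\ln(1/p_t)},\qquad w_t=Jv_t,\qquad u_t=(1-w_t)u_{t-1}.$$
Inductively $v_t\le4/k$, $w_t\le k^{-1+o(1)}$ and $u_t\ge1/2$. The process ends after some round $n$, with $u_n\le1/2+\Lambda^{-5}$ and $\sum_tw_t\le\ln2$.

Each round will have $J$ boxes, for a total of $m=nJ$. The function $\varphi(u)=\ln(u/(u-1/2))$ is decreasing, its integral over $[1/2,1]$ is $\ln2$, and
$$mh/N=\sum_t(u_{t-1}-u_t)\varphi(u_{t-1}).$$
This sum lies between the integrals of $\varphi$ over $[u_n+\max_t w_t,1]$ and over $[1/2,1]$. Consequently
$$mh\ge N\ln2-O(N\Lambda^{-4}),\qquad m\le(1-\varepsilon)k. \tag{5.1}$$

In case I, assign to each round one coordinate from each address group, so that two rounds share at most $s/2$ coordinates. A greedy choice supplies at least $q^s/(2^sq^{s/2})\ge D^{s/4}\ge k$ such assignments. Halving the coordinates assigned to a round divides the address cube into $J$ *regions*. In cases II and III there is one region, which imposes no restriction.

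For each round $t$ and each of its regions, independently do the following.

1. Draw a random grid.
2. Use the slicing coordinate to divide each good cell, of volume $\omega$, into $\lfloor\omega/w_t\rfloor$ equal pieces. Each piece has volume between $w_t$ and $2w_t$.
3. Select at most one piece, giving each piece probability $w_t$.
4. Form the product of this piece, the region, and the full range of any spare coordinates. If no piece is selected, take the empty box.

List the boxes as $Q_1,\dots,Q_m$ in order of rounds, and let $U$ be their union. Boxes in one round are disjoint, apart from null sets. A fixed point is covered in round $t$ with probability at most $w_t$. By Lemma 5.1(a), a box is empty with probability $O(\Lambda^{-5})$. A nonempty box of round $t$ has volume between $v_t$ and $8/k$.

**Lemma 5.2:** Put $\theta=\Lambda^{-20}$ and $\eta=H^{-20}$. If $Q'$ is a copy of $Q_j$ independent of all the boxes, then
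$$\operatorname{Prob}(|Q'\cap Q_j|>\theta/k)+\sum_{i\ne j}\operatorname{Prob}(|Q'\cap Q_i|>\eta/k)\le e^{-(1-8\varepsilon)H}.$$

**Proof:** Let $Q_j$ belong to round $t$, and fix a box $R$ of volume at most $8/k$. If $|Q'\cap R|>\theta/k$, then $|Q'\cap R|^2/(|Q'||R|)\ge\Lambda^{-50}$. This ratio is a product over coordinates of factors at most 1, so the inequality survives projection onto the main coordinates.

Apply Lemma 5.1(b) at each $x\in R$ and integrate:
$$E\bigl[|Q'\cap R|;\ |Q'\cap R|>\theta/k\bigr]\le(8/k)w_te^{-(1-7\varepsilon)H}.$$
Thus $|Q'\cap R|>\theta/k$ has probability at most $8w_t\theta^{-1}e^{-(1-7\varepsilon)H}$, where $\theta^{-1}=e^{o(H)}$.

In cases II and III we have $\theta=\eta$ and $w_t\le4/k$, so we can sum over all $R=Q_i$. In case I we need this bound only for $R=Q_j$. Any other box has either a disjoint region or at least $s/2$ address restrictions in coordinates that $Q'$ leaves free. Its overlap with $Q'$ is therefore at most $2^{-s/2}\cdot8/k\le\eta/k$. []

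**Lemma 5.3:** Let $X$ consist of $N$ independent uniform points, independent of the boxes, with spare coordinates omitted. Let $Y$ assign class A exactly to the points in $U$. Then the conditional entropy satisfies
$$\operatorname{Ent}(Y\mid X)\ge N\ln2-O(N\Lambda^{-4}).$$

**Proof:** The points and boxes determine $Y$. By the chain rule and independence,
$$\operatorname{Ent}(Y\mid X)=\sum_{j=1}^mI(Q_j;\,Y,X,Q_1,\dots,Q_{j-1}).$$
By (5.1), it suffices to show that each term is at least $h-O(h\Lambda^{-5})$.

Fix $j$, in round $t$. Write $V=\bigcup_{i<j}Q_i$, $p=p_t$, and
$$\mu=Nv_tu_{t-1}=h/\ln(1/p)\ge h/(5\ln H).$$
Let $\nu(Q)$ count the points in $Q\setminus V$, and define
$$f(Q)=\begin{cases}\ln(1/p)\,\min(\nu(Q),(1+\varepsilon)\mu)&\text{if $Q$ is pure under $Y$},\\-\infty&\text{otherwise.}\end{cases}$$
By Donsker–Varadhan, the $j$th term is at least $Ef(Q_j)-\ln Ee^{f(Q')}$, with $Q'$ an independent copy of $Q_j$.

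We first bound $Ef(Q_j)$. The box $Q_j$ is always pure. Given a nonempty $Q_j$, the mean of $|Q_j\setminus V|$ is at least $v_tu_{t-1}$. By Efron–Stein, Lemma 5.2 and $\sum_t w_t\le\ln2$,
$$E\operatorname{Var}\bigl(|Q_j\setminus V|\,\big|\,Q_j\bigr)\le\sum_{i<j}E|Q_j\cap Q_i|^2=O(\eta/k^2).$$
The function $z\mapsto E\min(\operatorname{Bin}(N,z),(1+\varepsilon)\mu)$ is increasing and $N$-Lipschitz. By Chernoff's bound, its value at $v_tu_{t-1}$ is $\mu-O(e^{-c\mu})$ for some $c=c(\varepsilon)>0$. Allowing for the possibility that $Q_j$ is empty, we get
$$Ef(Q_j)\ge\ln(1/p)\bigl(\mu-O(\mu\Lambda^{-5})-O(N\sqrt\eta/k)\bigr)=h-O(h\Lambda^{-5}). \tag{5.2}$$

We next bound $Ee^{f(Q')}$. Always $f\le(1+\varepsilon)h\le(1-9\varepsilon)H$. The event that some overlap in Lemma 5.2 exceeds its bound therefore contributes at most $e^{-\varepsilon H}$.

Outside that event, drop the minimum in $f$ and average over $X$ with all boxes fixed. A point contributes a factor $1/p$ in $(Q'\setminus V)\cap U$, a factor 0 in $Q'\setminus U$, and a factor 1 elsewhere. With $\lambda=N/p$, the average is at most
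$$\exp\bigl(\lambda|(Q'\setminus V)\cap U|-N|Q'\setminus V|\bigr)\le\exp\bigl(\lambda(\theta/k+Z-p|Q'\setminus V|)\bigr). \tag{5.3}$$
Here $Z$ is the volume of the part of $Q'\setminus V$ covered by those $Q_i$, $i>j$, that satisfy $|Q'\cap Q_i|\le\eta/k$.

We average the right side of (5.3) without restricting the overlaps. Condition on $Q'$ and $V$. A point of $Q'$ is covered in a later round with probability at most $1-u_n/u_t\le p$. Hence $EZ\le p|Q'\setminus V|$.

Let $\zeta_i=|Q'\cap Q_i|$ if this is at most $\eta/k$, and let $\zeta_i=0$ otherwise. Reveal the later boxes one at a time. Deleting $Q_i$ decreases $Z$ by at most $\zeta_i$, so the corresponding martingale increment is the centered version of a variable lying between 0 and $\zeta_i$. Since $\lambda\eta/k\le1$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$Ee^{\lambda(Z-EZ)}\le\exp\Bigl(\lambda^2\sum_{i>j}E\zeta_i^2\Bigr)\le\exp(8\lambda^2\eta/k^2)\le\exp(32H^{-8}).$$
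Also $\lambda\theta/k\le2H\Lambda^{-15}$. Therefore
$$\ln Ee^{f(Q')}\le e^{-\varepsilon H}+2H\Lambda^{-15}+32H^{-8}=O(h\Lambda^{-5}).$$
Together with (5.2), this proves the lemma. []

**Lemma 5.4:** With $N$ as defined at the start of this section, $P_k(N,D)\to1$.

**Proof:** Apply Marton's inequality conditionally on $X$, and then Jensen's inequality. By Lemma 5.3 we can adjoin to $(X,Q_1,\dots,Q_m,Y)$ a dichotomy $Y^*$ that is uniform given $X$ and differs from $Y$ at $O(N\Lambda^{-2})$ points on average. Call these points *errors*.

From now on the classes are those of $Y^*$. Every uncovered A is an error, as is every covered B. By (5.1), it is enough to repair the errors with $o(k)$ additional boxes.

Let $M(x)$ count the boxes containing $x$, and let $S$ be the sum of $M(x)$ over the errors. For each sample point,
$$E2^{M(x)}\le\prod_t(1+w_t)\le2.$$
Since $M\le2\log_2\Lambda+\Lambda^{-2}2^M$, it follows that $ES=O(N\Lambda^{-2}\ln\Lambda)$.

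In cases II and III, split each box along one coordinate at every B it contains, leaving out that B. Give each uncovered A its own box. The expected number of additional boxes is $O(NH^{-2}\ln H)=o(k)$, and Markov's inequality finishes these cases.

In case I we use the spare coordinates, which are independent of everything so far. A box contains at most $16H$ points on average. By Chernoff's bound, all boxes contain at most $100H$ points, except with probability $ke^{-H}=o(1)$.

For each B in each box, find its smallest coordinate in the first spare batch, and raise that side of the box just past it. This removes any specified A of the box with probability $1/(D'+1)$. On the event above, the expected number of A's now uncovered is
$$O(Nr^{-2})+O(H/D')\,ES=O(Nr^{-2}\ln^2r).$$
All boxes are now pure. With probability tending to one, at most $N/r$ A's remain uncovered. Condition on such an outcome.

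Use a main coordinate to put these A's in disjoint slabs, with $g=\lfloor D/\sqrt r\rfloor$ in each slab except possibly the last. Intersect each slab with the bounding box of its uncovered A's in the second spare batch. A B belongs to at most one slab, and it survives this intersection with probability at most
$$(1-1/(g+1))^{D'}\le e^{-\varepsilon\sqrt r/2}.$$

Inside each intersection, apply Lemma 3.2 in the third batch to the uncovered A's and the surviving B's. This completes a cover. The expected number of additional boxes is
$$O\left(1+\frac N{rg}+\frac{N/r+Ne^{-\varepsilon\sqrt r/2}}{D'}\right)=O\left(1+\frac{k\ln r}{\sqrt r}\right)=o(k).$$
Markov's inequality again finishes the proof. []

## Section 6. Calculating the Capacity

We now combine the lemmas. All three theorems concern the model of Section 2.

**Theorem 6.1:** Let $W$ be the inverse of $y\mapsto ye^y$ on the positive reals. For fixed $\lambda>0$, as $D\to\infty$,
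$$P_1\left(\left\lfloor\frac{4D}{W(2D/\lambda)}\right\rfloor,D\right)\to1-(1-e^{-\lambda})^2.$$
In particular, with $\lambda_*=\ln(2+\sqrt2)$,
$$C_1(D)=\frac{4D}{W(2D/\lambda_*)+o(1)}.$$

**Proof:** The displayed number of points $N$ satisfies $(N/2)e^{-4D/N}\to\lambda$, so Lemma 2.1 applies. The limit is strictly decreasing in $\lambda$ and equals $1/2$ at $\lambda_*$. The second assertion follows from monotonicity in $N$ and from $W(2D/\lambda)-W(2D/\lambda_*)\to\ln(\lambda_*/\lambda)$. []

**Theorem 6.2:** Let $k$ and $D\ge2$ vary in any way such that $r\to\infty$. For fixed $c>0$, let
$$N=\bigl\lfloor c\,k(D-1)\log_2(r\min(r,D))\bigr\rfloor.$$

If $c<1$, then $P_k(N,D)\to1$.

If $c>1$, then $P_k(N,D)\to0$.

Consequently $C_k(D)\sim k(D-1)\log_2(r\min(r,D))$ as $r\to\infty$, uniformly in $D\ge2$.

**Proof:** We have $N=\lfloor ckH/\ln2\rfloor$. For $c<1$, apply Lemma 5.4 with $1-11\varepsilon>c$ and use monotonicity in $N$. For $c>1$, note that $D=o(H)$. Lemma 4.3 then gives $\limsup P_k(N,D)\le\varepsilon$ for every sufficiently small $\varepsilon>0$. Uniformity follows because the sequence was arbitrary. []

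**Theorem 6.3:** There are absolute constants $c_1,c_2>0$ such that, for all $k\ge2$ and $D\ge2$,
$$c_1\,kD\ln r\le C_k(D)\le c_2\,kD\ln r.$$

**Proof:** The upper bound is Lemma 4.3 with $\varepsilon=1/4$. Theorem 6.2 gives the lower bound once $r$ exceeds an absolute constant. For the remaining values it suffices to bound $C_k(D)$ below by a constant multiple of $kD$.

If $k\ge4C_0$ and $N\le kD/(4C_0)$, Lemma 3.2 and Markov's inequality give $P_k(N,D)\ge1/2$. If $2\le k<4C_0$, Lemma 3.1 gives $C_k(D)\ge\lfloor c_0\lfloor D/10\rfloor\rfloor$ for $D\ge20$. The finitely many pairs for which these bounds give nothing are covered by $C_k(D)\ge1$. []

**Remark:** For fixed $D\ge2$, Theorem 6.2 can be inverted. The least number of boxes achieving a random dichotomy of $N$ points is asymptotic in probability to
$$\frac{N}{(D-1)\log_2\ln N}.$$

## Section 7. Conclusion

For independent continuous coordinates, the order of the capacity is now known for every number of boxes and every $D\ge2$. For one box, the transition found by Bitner has width of order $D/\ln^2D$ and an explicit limiting shape.

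The diminishing return from added dimensions that he observed is peculiar to a single box. Two boxes already have capacity of order $D$, as a hyperplane does. The capacity per box stays of order $D$ while $k$ is bounded by a fixed power of $D$. When $\ln k/\ln D\to\infty$, each box is worth asymptotically $H/\ln2$ points.

For $k\ge2$ with $r$ bounded, we have not found the leading constant or shown that the drop is sharp. The first open case is whether $C_2(D)/D$ has a limit. The entropy argument also gives no efficient way to find the covers of Theorem 6.2.
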